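# SHARP BOUNDS ON THE SIGN RANK OF COVARIANCES IN TREES WITH $k$-STATE HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

In a tree model with binary hidden variables and no vanishing covariances, the signs of the manifest covariances form a matrix of rank one. We determine how far this constraint extends to hidden variables with $k$ states. The rank can be full for $k=3$, but the sign rank, which leaves zero entries unconstrained, is at most $3(k-1)$ for every tree and any number of manifest variables. For each $k\ge3$ this bound is attained by a model with binary manifest variables and positive probabilities. When the hidden variables form a chain, the maximum for $k\ge3$ is $2(k-1)$. We deduce that the sign rank of a pattern without zeros determines the number of hidden states needed to produce it, up to a factor of three that is best possible. For $k\ge3$, no inspection of subsets of bounded size decides whether a pattern can be produced.

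*Key words and phrases.* Latent tree models, inequality constraints, sign rank, Borsuk–Ulam theorem.

## 1. Introduction.

A graphical model with hidden variables restricts the distribution of the variables that are observed. Most of the known restrictions refer to a particular graph. A restriction shared by all trees is especially useful, because it can be examined before any tree has been chosen.

Settimi and Smith (2000, Theorem 4.1) found such a restriction for binary variables. If the interior nodes of a tree are hidden and no manifest covariance vanishes, then the matrix $S(\mathbf X)$ of signs of the covariances has rank one. They proposed this condition, together with conditions on triples, as a diagnostic, and left nonbinary models for later work.

The full set of constraints is now known for binary trees [Zwiernik and Smith (2011)] and for trees of scalar Gaussian variables [Shiers, Zwiernik, Aston and Smith (2016)]. With $k$ hidden states, each edge of a given tree imposes a rank constraint [Allman and Rhodes (2008)]. Allman, Rhodes and Taylor (2014) describe the nonsingular model on a given tree when the manifest variables also have $k$ states. These results concern the numerical values of the probabilities and depend on the tree. We know of no earlier extension of the rank one condition to $k\ge3$.

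In this paper we obtain such an extension and show that it is exact. The rank of $S(\mathbf X)$ must be replaced by its *sign rank*, the least rank of a real matrix with the same nonzero signs [Paturi and Simon (1986)]. Its largest possible values, over all numbers of manifest variables, are as follows.

| Hidden structure | $k=2$ | $k\ge3$ |
|---|---|---|
| One hidden variable | 1 | $k-1$ |
| A chain | 1 | $2(k-1)$ |
| An arbitrary tree | 1 | $3(k-1)$ |

The column $k=2$ is the theorem of Settimi and Smith, and the first row is elementary. The other two entries are our main result. They show that a single branching of the hidden tree can raise the factor from two to three, and that further branchings never raise it again.

The lower bounds use the Borsuk–Ulam theorem. Its application to sign rank is due to Hatami, Hosseini and Meng (2023), and Frick, Hosseini and Vasileuski (2026) developed it into a general method. What we add is a family of models on which this method meets our upper bound exactly.

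Section 2 gives a normal form for the covariances. Section 3 contains the upper bound and Section 4 the models that attain it. In Section 5 we determine what signs reveal about the number of hidden states, and establish two limits on their use as diagnostics. The longer proofs are collected in the Appendix.

## 2. Covariances of trees with $k$-state hidden variables.

### 2.1. *Tree models and sign rank.*

Consider a finite directed tree whose terminal nodes are manifest variables $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, each real valued with finite positive variance. The other nodes $v$ carry hidden variables $H_v$ with at most $k$ states. A joint distribution that factors according to the tree will be called a *$k$-state tree model*. We write $d=k-1$.

Any hidden node can serve as the root. An observed interior variable with at most $k$ states is also covered, since it can be treated as hidden and given a terminal copy.

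A model is a *latent class model* if it has one hidden node, a *chain* if its hidden nodes form an undirected path, and a *triadic nest* if each hidden node has three neighbors. We call it *regular* if:

- the manifest variables take values in $\{-1,1\}$;
- all joint probabilities are positive;
- the transition matrices between hidden nodes are invertible;
- no manifest covariance is zero.

Let $S(\mathbf X)$ have entries $\operatorname{sign}\operatorname{Cov}(X_i,X_j)$, so that its diagonal entries are 1.

DEFINITION 2.1. A real matrix $W$ *represents* a real matrix $M$ if $W_{ij}M_{ij}>0$ whenever $M_{ij}\ne0$. The *sign rank* $\operatorname{sr}(M)$ is the least rank of a matrix that represents $M$.

Passing to a submatrix or replacing entries by zero cannot increase the sign rank. Our upper bounds therefore remain valid when doubtful signs are discarded.

### 2.2. *A normal form for the covariances.*

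A *weighting of dimension $d$* assigns a $d\times d$ matrix $A_{vv'}$ to each edge $v\to v'$ between hidden nodes, and a vector $w_i\in\mathbb R^d$ to each terminal node $i$. For a directed path $v=v_0\to\cdots\to v_t\to i$, put

$$f_i(v)=A_{v_0v_1}\cdots A_{v_{t-1}v_t}w_i .$$

Let $i\wedge j$ be the last common ancestor of $i$ and $j$, and define

$$\Gamma_{ij}=f_i(i\wedge j)\cdot f_j(i\wedge j),\qquad i\ne j. \tag{2.1}$$

Part (i) below is the familiar path product formula [see, e.g., Zwiernik (2017), Section 2.3].

LEMMA 2.1. (i) *Every $k$-state tree model has a weighting of dimension $d$ with $\operatorname{Cov}(X_i,X_j)=\Gamma_{ij}$ for $i\neq j$.*

(ii) *For every weighting of dimension $d$ there is a $k$-state model on the same tree in which each $\operatorname{Cov}(X_i,X_j)$, $i\ne j$, is a positive multiple of $\Gamma_{ij}$. There is also a regular $k$-state model on that tree in which it has the sign of $\Gamma_{ij}$ whenever $\Gamma_{ij}\ne0$.*

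PROOF. (i) Let $\phi_v\in\mathbb R^d$ list an orthonormal basis of the mean zero functions of $H_v$, padded with zeros if necessary. Set $A_{vv'}=\mathbb E(\phi_v\phi_{v'}^T)$ and $w_i=\mathbb E(\phi_{\mathrm{pa}(i)}X_i)$, where $\mathrm{pa}(i)$ is the parent of $i$. Successive conditioning gives $\mathbb E(X_i\mid H_v)-\mathbb EX_i=f_i(v)\cdot\phi_v$, and $f_i(v)$ vanishes in the padded coordinates. The claim follows because $X_i$ and $X_j$ are independent given $H_{i\wedge j}$.

(ii) Choose $\phi:\{1,\dots,k\}\to\mathbb R^d$ with mean zero and identity covariance under the uniform distribution. Make the root uniform and put

$$p(H_{v'}=h'\mid H_v=h)=\frac{1+\varepsilon\,\phi(h)^TA_{vv'}\phi(h')}{k},\qquad p(X_i=x\mid H_{\mathrm{pa}(i)}=h)=\frac{1+\varepsilon x\,w_i\cdot\phi(h)}2$$

for $x=\pm1$. For small $\varepsilon>0$ these are positive probabilities, and every hidden variable is uniform. The transition matrix fixes the constants and sends the function $w\cdot\phi$ to $\varepsilon(A_{vv'}w)\cdot\phi$. Hence it is invertible when $A_{vv'}$ is, and $\operatorname{Cov}(X_i,X_j)=\varepsilon^{\operatorname{dist}(i,j)}\Gamma_{ij}$.

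Each $\det A_{vv'}$ and each $\Gamma_{ij}$ is a nonzero polynomial in the weights. An arbitrarily small perturbation makes all of them nonzero and preserves the existing nonzero signs. This gives the regular model. □

LEMMA 2.2. *For every $k$-state tree model there are nonzero vectors $u_i\in\mathbb R^d$ and positive definite matrices $B_v$ such that*

$$u_i^TB_{i\wedge j}\,u_j,\qquad i\ne j, \tag{2.2}$$

*has the sign of $\operatorname{Cov}(X_i,X_j)$ whenever this covariance is nonzero. Conversely, for any such vectors and matrices, some regular $k$-state model on the same tree has covariances with the signs of the nonzero numbers* (2.2).

PROOF. Perturb the weighting of the model as above. Let $P_v$ be the product of the edge matrices from the root to $v$, and take $u_i=f_i(\text{root})$ and $B_v=(P_vP_v^T)^{-1}$. Since $f_i(v)=P_v^{-1}u_i$, (2.1) becomes (2.2). For the converse, apply Lemma 2.1(ii) with $A_{vv'}=B_v^{1/2}B_{v'}^{-1/2}$ and $w_i=B_{\mathrm{pa}(i)}^{1/2}u_i$. □

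The numbers (2.2) do not change if we suppress a hidden node with one child. Nor do they change if we split a node $v$ with more than two children into several nodes, all carrying $B_v$. Thus the tree can be *resolved* so that each hidden node has exactly two children. For $n\ge3$, summing out the root of a regular model on a resolved tree gives a regular triadic nest.

If $|w|=1$ and $w\cdot g>0$, the matrix

$$B(w,g)=I-ww^T+\frac{gg^T}{w\cdot g} \tag{2.3}$$

sends $w$ to $g$. It is positive definite, because $I-ww^T$ and $gg^T$ are positive semidefinite and have no common nonzero null vector.

EXAMPLE 2.1 (Negative covariances along a forest). Let $F$ be a forest on $\{1,\dots,n\}$, and extend it to a spanning tree. Put a three-state hidden variable at each vertex $i$, with a manifest child $X_i$. Take $w_i=(1,2)^T$, with $A=\operatorname{diag}(1,-1/3)$ on the edges of $F$ and $A=\operatorname{diag}(1,1/3)$ on the added edges.

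Then $\Gamma_{ij}=-1/3$ on the edges of $F$, and $\Gamma_{ij}\ge1-4/9$ for all other pairs. So a regular three-state model has negative covariances exactly on $F$. If $F$ is a perfect matching and $n\ge4$, the eigenvalues of $S(\mathbf X)$ are $n-2$ and $\pm2$. Its ordinary rank is then $n$.

EXAMPLE 2.2 (Vanishing covariances). On a chain with one manifest child per hidden node, take $w_i=(1,1)^T$ and $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. For $i\neq j$, the covariance is nonzero exactly when $|i-j|=1$. Every matrix with this pattern of zeros has rank at least $n-1$. This is why Definition 2.1 leaves zero entries free.

## 3. An upper bound on the sign rank.

Although the rank of $S(\mathbf X)$ can grow with the tree, its sign rank cannot.

THEOREM 3.1. *Let $\mathbf X$ be the manifest vector of a $k$-state tree model.*

(i) *We have $\operatorname{sr}(S(\mathbf X))\le3(k-1)$. More precisely, $S(\mathbf X)$ is represented by a symmetric matrix with at most $k-1$ positive and at most $2(k-1)$ negative eigenvalues.*

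(ii) *For a chain, $\operatorname{sr}(S(\mathbf X))\le2(k-1)$.*

(iii) *For a latent class model, and for every tree when $k=2$, $\operatorname{sr}(S(\mathbf X))\le k-1$.*

The proof is given in the Appendix.

The difficulty in (i) is that (2.2) uses an unrelated inner product at each hidden node. We encode all of them, at different scales, in one indefinite form on $\mathbb R^{3d}$. The construction is a matrix version of the classical rank three representation $\delta-(t_i-t_j)^2$ of the equality relation. The sums it uses are the first two iterated integrals of a polygonal path, as in Chen (1957).

## 4. Models that attain the bound.

The following criterion is an instance of the topological bound of Frick, Hosseini and Vasileuski (2026, Corollary 2). We include a direct proof.

LEMMA 4.1. *Let $0<\delta<90^\circ$. Let $U$ be a finite set of unit vectors in $\mathbb R^d$ such that every unit vector makes an angle less than $\delta$ with some member of $U$. Let $M$ be a finite matrix with columns indexed by $(b,u)\in\{1,\dots,\ell\}\times U$ and entries*

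$$M_{\rho,(b,u)}=g_{\rho b}\cdot u,\qquad g_{\rho b}\in\mathbb R^d\setminus\{0\}.$$

*Suppose that for all unit vectors $x_1,\dots,x_\ell$ there is a row $\rho$ with $\angle(g_{\rho b},x_b)\le90^\circ-\delta$ for every $b$. Then $\operatorname{sr}(M)\ge\ell d$.*

PROOF. For $x\in\mathbb R^d$ define the continuous odd functions

$$\lambda_u(x)=(u\cdot x-|x|\cos\delta)_+-(-u\cdot x-|x|\cos\delta)_+ .$$

If $x\ne0$, some $\lambda_u(x)$ is nonzero. Whenever $\lambda_u(x)\ne0$, the vector $\lambda_u(x)u$ makes an angle less than $\delta$ with $x$.

Let $W$ represent $M$, with columns $W_{(b,u)}$. On the unit sphere of $(\mathbb R^d)^\ell$ put

$$\Phi(x_1,\dots,x_\ell)=\sum_{b,u}\lambda_u(x_b)\,W_{(b,u)} .$$

Given a point of this sphere, choose a row $\rho$ with $\angle(g_{\rho b},x_b)\le90^\circ-\delta$ for every nonzero $x_b$. If $\lambda_u(x_b)\ne0$, then $\lambda_u(x_b)\,g_{\rho b}\cdot u>0$, and hence $\lambda_u(x_b)W_{\rho,(b,u)}>0$. Coordinate $\rho$ of $\Phi$ is therefore positive.

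Thus $\Phi$ is a continuous odd map without zeros into the column space of $W$. By the Borsuk–Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^N$ to $\mathbb R^r$ has a zero if $r<N$ [Matoušek (2003)]. Hence $\operatorname{rank}W\ge\ell d$. □

THEOREM 4.2. *For every $k\ge3$ there are regular $k$-state models of the following kinds, each with at most $6\cdot24^{2(k-1)}$ manifest variables:*

(i) *a triadic nest with $\operatorname{sr}(S(\mathbf X))=3(k-1)$;*

(ii) *a chain with $\operatorname{sr}(S(\mathbf X))=2(k-1)$;*

(iii) *a latent class model with $\operatorname{sr}(S(\mathbf X))=k-1$.*

PROOF. By Theorem 3.1, only the lower bounds are needed. Let $U$ be a maximal set of unit vectors in $\mathbb R^d$ with pairwise angles at least $5^\circ$. It has the property required in Lemma 4.1 with $\delta=5^\circ$. A comparison of volumes gives $|U|\le(1+1/\sin2.5^\circ)^d\le24^d$.

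Give the root the matrix $I$ and attach to it $\ell$ directed paths, called legs, where $\ell$ is 2 or 3. Leg $a$ has one hidden node for each pair $(w,g)\in U^2$ with $w\cdot g>0$. This node carries the matrix $B(w,g)$ of (2.3), and has a manifest child $R_{a,w,g}$ with vector $w$. The last node of leg $b$ also has, for each $u\in U$, a manifest child $Q_{b,u}$ with vector $u$. There are at most $3(|U|^2+|U|)$ manifest variables.

For the pair $R_{a,w,g}$, $Q_{b,u}$, expression (2.2) equals

$$M_{(a,w,g),(b,u)}=\begin{cases}g\cdot u,& b=a,\\ w\cdot u,& b\ne a.\end{cases} \tag{4.1}$$

We check the hypothesis of Lemma 4.1. Let $x_1,\dots,x_\ell$ be unit vectors. First, there are an index $a$ and a unit vector $y$ within $60^\circ$ of every $x_b$ with $b\ne a$. For $\ell=2$, take $a=1$ and $y=x_2$. For $\ell=3$, the inequality $|x_1+x_2+x_3|^2\ge0$ shows that two of the vectors make an angle of at most $120^\circ$, and we take $y$ to be their bisector.

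Since $d\ge2$, there are two unit vectors at $20^\circ$ from $y$ and at $40^\circ$ from each other. One of them, $w_0$, is at least $20^\circ$ from $-x_a$. Thus

$$\angle(w_0,x_a)\le160^\circ,\qquad \angle(w_0,x_b)\le80^\circ\quad(b\ne a).$$

The bisector $g_0$ of $w_0$ and $x_a$ is within $80^\circ$ of both. Choose $w,g\in U$ at less than $5^\circ$ from $w_0,g_0$, respectively. Then $\angle(w,g)<90^\circ$, so $(a,w,g)$ indexes a row. Moreover $\angle(g,x_a)<85^\circ$, and $\angle(w,x_b)<85^\circ$ for $b\ne a$. Hence $\operatorname{sr}(M)\ge\ell d$.

By Lemma 2.2 there is a regular model in which a block of $S(\mathbf X)$ has all the nonzero signs of $M$. For $\ell=2$ this model is a chain. For $\ell=3$ we resolve the tree first and obtain a triadic nest.

For (iii), use one hidden node with matrix $I$ and two manifest children with vector $u$ for each $u\in U$. Lemma 4.1 applies with $\ell=1$. □

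REMARK. For $k\ge5$, thirteen hidden variables suffice to attain $3(k-1)$, if the tree need not be triadic and the number of manifest variables is unrestricted. Choose positive definite matrices $D_1,D_2$ with simple spectra such that no plane spanned by two eigenvectors of $D_1$ meets such a plane for $D_2$ outside the origin. A generic choice works because $d\ge4$. Give the root the matrix $I$, and give each of three legs four nodes carrying $D_1,D_1^2,D_2,D_2^2$.

Given $x_1,x_2,x_3$, choose $a$ and $y$ as above. The vector $x_a$ has at least three nonzero coordinates in one of the two eigenbases. By Vandermonde's determinant, its images under the five matrices span at least three dimensions. So some $Bx_a$ lies outside the span of the other two vectors. Adding to $y$ a vector orthogonal to that span gives a $w$ with $Bw\cdot x_a>0$ and $w\cdot x_b>0$ for $b\ne a$. Attach a manifest child with vector $w$ to the node carrying $B$ on leg $a$, or to the root if $B=I$. By compactness, finitely many such children serve all triples with a common margin $\delta>0$. Choose $U$ for this $\delta$, attach the $Q_{b,u}$ as before and apply Lemma 4.1.

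## 5. Consequences for diagnostics based on signs.

In this section a *pattern* is a symmetric $n\times n$ matrix $S$, $n\ge3$, with entries $\pm1$ and unit diagonal. A model *produces* $S$ if $S(\mathbf X)=S$. Let $\kappa(S)$ be the least $k$ for which some $k$-state model, on any tree, produces $S$.

### 5.1. *The number of hidden states.*

Up to a constant factor, sign rank is the only obstruction to producing a pattern.

THEOREM 5.1. *A pattern $S$ of sign rank $r$ is produced by a regular chain with $r+1$ states, with the manifest variables attached in any prescribed order. Consequently*

$$r/3\le\kappa(S)-1\le r. \tag{5.1}$$

*The left bound is attained for each $r=6,9,12,\dots$, and the right bound is attained for each $r\ge1$.*

PROOF. Number the variables in the prescribed order. Write $S_{ij}=\operatorname{sign}(g_i\cdot u_j)$ with $g_i,u_j\in\mathbb R^r$ and $|u_j|=1$. The unit diagonal gives $g_i\cdot u_i>0$. On the chain $H_1\to\cdots\to H_n$, give $H_i$ the matrix $B(u_i,g_i)$ and a child $X_i$ with vector $u_i$. For $i<j$, (2.2) equals $g_i\cdot u_j$, so Lemma 2.2 gives the required model.

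The left bound is Theorem 3.1(i), and Theorem 4.2(i) attains it. Patterns attaining the right bound are constructed in the Appendix. □

### 5.2. *The shape of the tree.*

Signs cannot exclude a given triadic tree once the number of states may increase by a constant factor.

THEOREM 5.2. *Suppose that a pattern $S$ is produced by a $k$-state tree model.*

(i) *It is produced by a regular chain with $3k-2$ states, with the manifest variables in any prescribed order. For $k\ge3$, no smaller number of states suffices for all such patterns and orders.*

(ii) *It is produced by a regular model with $5k-4$ states on every triadic tree with terminal nodes $X_1,\dots,X_n$.*

The proof is given in the Appendix.

### 5.3. *Subsets of bounded size.*

A pattern has rank one exactly when $S_{ij}S_{jl}S_{il}=1$ for all triples. Thus triples decide whether $\kappa(S)=2$. With one more hidden state, no fixed subset size is enough.

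THEOREM 5.3. *Fix $m\ge3$. For all sufficiently large $n$ there is an $n\times n$ pattern $S$ with $\kappa(S)>n^{1/m}$, although each principal submatrix of order $m$ is produced by a regular three-state tree model.*

The proof is given in the Appendix. It combines Example 2.1 and Theorem 3.1 with the counting method of Alon, Frankl and Rödl (1985). Alon, Moran and Yehudayoff (2016) use a similar count to separate sign rank from VC dimension.

## 6. Discussion.

The proofs of Theorems 3.1 and 4.2 use the distribution only through (2.1). The maxima $d$, $2d$ and $3d$ therefore hold also for Gaussian trees with scalar manifest variables and hidden vectors of dimension $d\ge2$. In Lemma 2.1(ii) one takes standard normal hidden vectors with $\mathbb E(H_{v'}\mid H_v)=\varepsilon A_{vv'}^TH_v$.

Our results concern population signs. The extremal models have small covariances, and we do not treat sampling error or the computation of sign rank. We do not know whether $3(k-1)$ can be attained with a number of manifest variables polynomial in $k$, or whether $5k-4$ in Theorem 5.2 can be lowered.

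## APPENDIX

PROOF OF THEOREM 3.1. We use the vectors and matrices of Lemma 2.2. It suffices to find a matrix of the stated kind with positive diagonal and with the signs of the nonzero numbers (2.2).

(iii) For a latent class model, take $W_{ij}=u_i^TBu_j$. If $k=2$, every $B_v$ is a positive scalar, and we take $W_{ij}=u_iu_j$.

(ii) Root the chain at one end. Number the manifest variables in order of the depth of their parents, so that $i\wedge j=\mathrm{pa}(i)$ for $i<j$. Put $g_i=B_{\mathrm{pa}(i)}u_i$ and

$$W_{ij}=t^{\,j-i}\,g_i\cdot u_j+t^{\,i-j}\,g_j\cdot u_i .$$

This symmetric matrix has rank at most $2d$ and positive diagonal. For $i<j$, the coefficient of $t^{\,j-i}$ is (2.2). All the required signs are therefore correct when $t$ is large.

(i) Resolve the tree, and call the two children of each hidden node left and right. Let $\varepsilon>0$. If the path from the root to $i$ leaves a node $v$ of depth $t$ through its right child, put

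$$C_{it}=\varepsilon^t(2B_v)^{1/2}.$$

For all other $t\ge0$, put $C_{it}=0$. These matrices are symmetric. Define

$$Y_i=\sum_tC_{it},\qquad Z_i=\sum_{s<t}C_{is}C_{it}+\frac12\sum_tC_{it}^2,\qquad K_{ij}=Z_i^T+Z_j-Y_iY_j .$$

Splitting $Y_iY_j=\sum_{s,t}C_{is}C_{jt}$ according as $s>t$, $s<t$ or $s=t$ gives

$$\begin{aligned}K_{ij}={}&\sum_{s>t}C_{is}(C_{it}-C_{jt})+\sum_{s<t}(C_{js}-C_{is})C_{jt}\\&+\sum_t\Big(\tfrac12C_{it}^2+\tfrac12C_{jt}^2-C_{it}C_{jt}\Big).\end{aligned} \tag{A.1}$$

In particular $K_{ii}=0$.

Now let $i\ne j$, and let $v=i\wedge j$ have depth $h$. Then $C_{it}=C_{jt}$ for $t<h$. In a nonzero term of either of the first two sums, the smaller index is therefore at least $h$ and the larger at least $h+1$. These sums are $O(\varepsilon^{2h+1})$.

In the third sum, the terms with $t<h$ vanish and those with $t>h$ are $O(\varepsilon^{2h+2})$. One of $C_{ih},C_{jh}$ is zero and the other is $\varepsilon^h(2B_v)^{1/2}$, so the term $t=h$ equals $\varepsilon^{2h}B_v$. Hence

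$$u_i^TK_{ij}u_j=\varepsilon^{2h}\big(u_i^TB_vu_j+O(\varepsilon)\big).$$

There are finitely many pairs, so we can fix $\varepsilon$ for which all the required off-diagonal signs are correct.

Finally, put $y_i=Y_iu_i$ and $z_i=(Z_i+\eta I)u_i$, and let

$$W_{ij}=z_i\cdot u_j+u_i\cdot z_j-y_i\cdot y_j=u_i^TK_{ij}u_j+2\eta\,u_i\cdot u_j .$$

For small $\eta>0$ the required off-diagonal signs are unchanged, and $W_{ii}=2\eta|u_i|^2>0$. The matrix $W$ is the Gram matrix of the vectors $(u_i,y_i,z_i)\in\mathbb R^{3d}$ under the quadratic form $2u\cdot z-|y|^2$. This form has $d$ positive and $2d$ negative squares, which proves (i). □

COMPLETION OF THE PROOF OF THEOREM 5.1. We need a pattern with sign rank $r$ and $\kappa=r+1$. For $r=1$, take the matrix of ones. For $r=2$, take the signs of the inner products of three planar unit vectors at mutual angles of $120^\circ$, and use Theorem 3.1(iii).

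Let $r\ge3$, $D=r-1$ and $N=36D$, and let $\xi$ be standard normal in $\mathbb R^D$. Choose unit vectors $\gamma_1,\dots,\gamma_N$, any $D$ of them linearly independent, with half near the first coordinate vector and half near the second. A bivariate normal distribution is continuous in total variation at correlation zero. We may thus assume that, for $\gamma_i,\gamma_j$ in different halves, any two $\{0,1\}$-valued functions of $\gamma_i\cdot\xi$ and of $\gamma_j\cdot\xi$ have covariance at most $1/12$.

Let $L$ be large; the constants below do not depend on $L$. Let $\tau_t$ be the $t/L$ quantile of the standard normal distribution, with $\tau_0=-\infty$ and $\tau_L=\infty$. We use two families of vectors in $\mathbb R^r$:

- The *thresholds* $(j,t)$, for $1\le j\le N$ and $1\le t\le L$, are $(-\gamma_j,\tau_t)$ if $t<L$ and $(0,1)$ if $t=L$.
- The *points* are the vectors $(x,1)$, with one $x$ chosen in each open cell cut out by the hyperplanes $\gamma_j\cdot x=\tau_t$, $1\le t<L$.

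The inner product of a point and a threshold has the sign of $\tau_t-\gamma_j\cdot x$. Perturb the vectors so that no inner product vanishes and these signs are kept. Let $S$ be the pattern of signs of all the inner products. Then $\operatorname{sr}(S)\le r$.

Suppose that a $k$-state model produces $S$, and resolve its normal form. Descend from the root, always to the child with more thresholds below it, and stop when at most two thirds of them remain. This splits the manifest variables into two sides, each with at least a third of the thresholds. If $i$ is below the final node and $j$ is not, then $i\wedge j$ depends only on $j$. By (2.2), the block of $S$ between the sides has sign rank at most $k-1$. We show that its sign rank is at least $r$.

Let $T_j$ be the index $t$ with $\tau_{t-1}<\gamma_j\cdot\xi\le\tau_t$. Let $V$ be the fraction of the $N$ thresholds $(j,T_j)$ on the first side. Each $T_j$ is uniform, so $1/3\le\mathbb EV\le2/3$. Also $\operatorname{Var}V\le\frac12\cdot\frac14+\frac12\cdot\frac1{12}=\frac16$. Therefore

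$$\mathbb E[V(1-V)]\ge\frac29-\frac16=\frac1{18}.$$

Since $V(1-V)\le1/4$, we have $V(1-V)\ge1/36$ with probability at least $1/9$. On that event each side contains at least $D$ of the thresholds $(j,T_j)$.

It follows that there are a side and a set $J$ of $D$ indices for which the following event has probability at least $c=1/\big(18\binom ND\big)$: the point of the cell containing $\xi$ is on that side, and every $(j,T_j)$ with $j\in J$ is on the other. Intersect this event with $\{|\xi|\le R\}$, where $R$ is a constant such that $P(|\xi|>R)\le c/2$.

Within $[-R,R]$ the quantile intervals have length $O(1/L)$, and $(\gamma_j\cdot\xi)_{j\in J}$ has a bounded density. Each value of $(T_j)_{j\in J}$ therefore accounts for probability $O(L^{-D})$ of the event. So at least $c'L^D$ values occur, for a constant $c'>0$.

Suppose that two of these values differ in coordinate $j$, with entries $t<t'$. The threshold $(j,t)$ lies on the side opposite the two corresponding points and gives them different signs. Thus the block between the sides has a submatrix with at most $NL$ columns and at least $c'L^D$ distinct rows.

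However, $NL$ hyperplanes through the origin cut $\mathbb R^D$ into $O(L^{D-1})$ cells [Cover (1965)]. A sign matrix with at most $NL$ columns and sign rank at most $D$ therefore has $O(L^{D-1})$ distinct rows. The constants do not depend on the tree, so for large $L$ the block always has sign rank at least $D+1=r$. Hence $\operatorname{sr}(S)=r$ and $\kappa(S)=r+1$. □

PROOF OF THEOREM 5.2. (i) The first assertion follows from Theorems 3.1 and 5.1. For the second, take the pattern of Theorem 4.2(i) and place all the variables $R_{a,w,g}$ before all the variables $Q_{b,u}$. In a $k'$-state chain with this order, the two groups are independent given one hidden variable. Their cross covariance matrix has rank at most $k'-1$ and represents (4.1). Hence $k'-1\ge3d$.

(ii) By the proof of Theorem 3.1(i), there are vectors $\zeta_i\in\mathbb R^d\times\mathbb R^{2d}$ with $S_{ij}=\operatorname{sign}(\zeta_i^TG\zeta_j)$, where $G=\operatorname{diag}(I_d,-I_{2d})$. For $a=1,2,3$, define linear maps into $\mathbb R^{5d}$ by

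$$E_a(x,y)=\big(x,\ \sqrt2\cos(2\pi a/3)\,y,\ \sqrt2\sin(2\pi a/3)\,y\big).$$

Then $E_a^TE_b=G$ for $a\ne b$.

Root the given triadic tree at a hidden node. At each hidden node $v$, assign the three maps to the three incident edges, and write $E_{v,e}$ for the map assigned to $e$. For a terminal edge $e=(v\to i)$, put $w_i=E_{v,e}\zeta_i$. For a hidden edge $e=(v\to v')$, put $A_{vv'}=E_{v,e}\,G\,E_{v',e}^T$.

Since $G^2=I$, induction along paths gives $f_i(v)=E_{v,e}\zeta_i$, where $e$ is the edge leading from $v$ toward $i$. At $i\wedge j$ the edges toward $i$ and $j$ differ, so $\Gamma_{ij}=\zeta_i^TG\zeta_j$. Lemma 2.1(ii) now gives a regular model with $5d+1=5k-4$ states. □

PROOF OF THEOREM 5.3. For large $n$ there is a graph on $n$ vertices with at least $n^{m/(m-1)}/20$ edges and no cycle of length at most $m$. This follows by the deletion argument of Erdős (1959). Include each edge independently with probability $p$, where $np=n^{1/(m-1)}/4$. The expected number of edges is at least $n^{m/(m-1)}/12$. The expected number of cycles of length at most $m$ is at most $2(np)^m\le n^{m/(m-1)}/32$. Delete an edge from each such cycle.

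For each subset $F$ of the edges of this graph, let $S_F$ be the pattern that is negative exactly on $F$. Any $m$ vertices span a forest. By Example 2.1, every principal submatrix of $S_F$ of order $m$ is produced by a regular three-state model.

Suppose that $\kappa(S_F)\le n^{1/m}$ for all $F$. By Theorem 3.1, all these patterns have sign rank at most $r=\lfloor3n^{1/m}\rfloor$. Warren (1968) proved that $q$ real polynomials of degree at most 2 in $s\le q$ variables take at most $(8eq/s)^s$ sign patterns without zeros. Apply this to the $n^2$ entries of the product of an $n\times r$ and an $r\times n$ matrix. We obtain

$$2^{\,n^{m/(m-1)}/20}\le(4en/r)^{2nr}=2^{O(n^{1+1/m}\log n)}.$$

This fails for large $n$, because $m/(m-1)>1+1/m$. □
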